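# How Many Images Does Search-based Annotation Need? Matching Exponents for Voting under the Best Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based annotation labels an image by a vote among training images, and metric learning tries to choose the voters well. We determine how many training images the vote needs, in the worst case, when the metric is as good as possible.

Suppose that each image has exactly $s$ of $m$ tags, and that the tags are noise-free functions of total squared kernel norm at most $ms$. For fixed $\varepsilon$ and $\Lambda=\min\{s,\ln(m/s)\}\to\infty$, we prove that $m\Lambda^{(1-\varepsilon+o(1))s}$ images are necessary and sufficient for precision $1-\varepsilon$. The lower bound holds for every vote with nonnegative weights. The upper bound is attained by ordinary nearest neighbor voting under a new positive semi-definite similarity, which splits tags into senses. In contrast, for $\ln m\le s\le\sqrt m$, unweighted $k$-nearest neighbor voting with a global $k$ needs $m^{\Omega(s)}$ images to exceed precision $24/25$ under the best Mahalanobis metric, or under the semantic similarity of Feng, Jin and Jain.

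For noisy tags with known probabilities, voting for $t$ tags with about $\binom m{\beta t}$ images loses $(1-\sqrt\beta)^2$ in worst-case precision against the Bayes rule. This holds asymptotically for $1\ll t\ll s$ and $m\ge 2s\sqrt t$, with the number of images determined up to a factor $2^{O(s)}$.

## 1. Introduction

A search-based annotator retrieves training images that resemble a test image and returns their most frequent tags. Its appeal is that it can assemble a new annotation from pieces of old ones. There are $\binom ms$ annotations with $s$ tags, and no database can be expected to contain them all.

Feng, Jin and Jain [6] argued that the usual way of learning a metric for this task discards information, because it converts annotations into must-link and cannot-link constraints. Their algorithm, RKML, regresses on a real-valued similarity between annotations instead. They supported this choice experimentally and left the design of a better similarity as future work. Their theorem concerns the learned operator and does not address the accuracy of the vote.

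Three questions therefore remain. First, how much do binary constraints lose? Second, what is the best similarity? Third, how large must the database be even with the best similarity?

In this paper, we answer these questions in terms of the worst-case number of training images. Table 1 illustrates the results when $s\approx\ln m$. The three datasets of [6] are of roughly this shape, with 4.7 to 6.0 tags per image and $\ln m$ between 5.6 and 6.9, although our constants are too large to make predictions at that scale.

| Method | Training images | Result |
|---|---|---|
| Regression, without voting | $O(m\ln m)$ | Lemma 2 |
| Best possible vote | $m^{(1-\varepsilon+o(1))\ln\ln m}$ | Corollary 1 |
| $k$-NN, best Mahalanobis metric or similarity of [6] | $m^{\Omega(\ln m)}$ | Theorem 3 |
| Binary constraints from one clustering | at least $m^{(1-\varepsilon-o(1))\ln m}$ | Proposition 1 |

Table 1. Worst-case cost of precision $1-\varepsilon$ for noise-free tags, with $s=\lceil\ln m\rceil$ and fixed $\varepsilon<1/25$.

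The obstacle is competition between tags. A rare true tag must outvote the frequent false tags that its supporters happen to carry. We prove that no metric removes this obstacle, and we construct a similarity that overcomes it at the optimal exponent. We then find the corresponding trade-off for noisy tags with known probabilities.

## 2. Related Work

**Image Annotation.** Neighbor voting is a standard approach to annotation [8, 13], and binary constraints are derived from clustered tags in [19]. Besides [6], the closest work is that of Bhatia et al. [3], who also embed annotations, regress and vote. They bound the excess risk of a pairwise loss, and observe that combining several clusterings improves accuracy. We know of no earlier bounds on the number of images that the vote itself needs under the best metric.

**Distance Metric Learning.** Generalization bounds for learned metrics control pairwise or triplet losses, or the error of a prescribed class of classifiers [9, 15, 16]. Nearest neighbor rates such as those of [4] take the metric as given. Recent work on retrieval asks what dimension and margin allow designed vectors to realize all top-$s$ sets [2, 18]. In our problem the dimension is unrestricted, and the constraint is that only sampled annotations can be combined.

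**Set Systems.** Our splitting procedure adapts the spread approximation method of Kupavskii and Zakharov [10], which builds on [1]. Its out-of-sample analysis uses sample compression [12]. Theorem 2 is related to the fact that exponentially many random vertices are needed to span most of a cube [5]. The random frequencies in Theorem 3 are inspired by the isolation lemma [14].

## 3. Annotate Images by Voting over Tag Senses

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be i.i.d. training examples, and let $(\mathbf x,y)$ be an independent test example. An annotation $y\subseteq[m]$ is identified with its indicator vector.

A **search rule** chooses weights $w_i\ge0$ from $\mathbf x$, the training set and independent randomness. It forms the vote $v=\sum_iw_iy_i$ and outputs the set $T$ of the $t$ tags with the largest votes. Ties follow a fixed order of the vocabulary, and tags with no votes are never output. The **precision** is $\mathrm E|T\cap y|/t$.

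Search rules include $k$-NN under any learned metric, kernel smoothing and leaf averaging in forests. They exclude rules that subtract a tag prior, such as [11].

Until Section 4.3, we take $t=s$ and use a quantitative form of the assumption in [6]. Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert space $\mathcal H_\kappa$.

$$\mathbf{A1}:\qquad |y|=s,\qquad y=(g_1(\mathbf x),\dots,g_m(\mathbf x)),\qquad \sum_j\|g_j\|_{\mathcal H_\kappa}^2\le G .$$

Every distribution on $s$-sets gives such a problem with $G=ms$, by taking $\mathbf x=y/\sqrt s$ and the linear kernel. All our noise-free lower bounds use these features.

### 3.1. Sense based Semantic Similarity

The following procedure acts on sets $z_1,\dots,z_n$. Its parameters are integers $u\ge1$ and $L,\rho\ge2$, and a map $B$ with $B(z)\subseteq z$. All choices follow a fixed order.

1. While some $u$-set $K$ is contained in at least $L$ remaining sets, remove all remaining sets that contain it. They form a **class** with core $K$.
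2. While at least $L\rho^u$ remaining sets have the same value of $B$, let $C$ consist of these sets and let $K$ be that value. As long as some element outside $K$ lies in more than $|C|/\rho$ members of $C$, add it to $K$ and keep only those members in $C$. Then remove the final $C$. It forms a **sense** with core $K$.

A new set $z$ is assigned to the first class whose core it contains. Failing that, it is assigned to the first sense whose core it contains and whose members share the value $B(z)$, if there is one.

**Lemma 1.** *Every sense has at least $L$ members, and every element outside its core lies in at most a $1/\rho$ fraction of them. If $z_1,\dots,z_n,z$ are i.i.d. sets of size at most $s$, and $B$ takes at most $M$ values, then*
$$\Pr(z\text{ is unassigned})\le \frac{4ML\rho^u}{n}+\frac{4(s+2+\ln L)}{L}.$$

To define the similarity, fix integers $1\le h,u\le s$ and $\delta\in(0,1)$. Set
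$$b=\lceil s/h\rceil,\quad \ell=\lceil4h^3s/\delta\rceil,\quad k=h\ell,\quad L=\lceil k^2/\delta\rceil,\quad \rho=2h.$$
Cover each annotation, by a fixed rule, with $b$-subsets $B_1(y),\dots,B_h(y)$. Run the procedure on the training annotations once for each map $B_r$. All runs produce the same classes. Independently split each sense uniformly at random into **groups** of $\ell$ images, with a remainder of fewer than $\ell$.

The classes and groups form a new vocabulary, in which each image receives a unit vector $\hat y$.

- An image in a class receives the coordinate vector of that class.
- Any other image receives $h$ coordinates of value $h^{-1/2}$, one for each run. A training image uses its own group. A test image uses a uniformly random group of its assigned sense. Where no group is available, the image uses a private coordinate.

The similarity is $\hat y^\top\hat y'$, which is positive semi-definite by construction. The **sense rule** is the unweighted vote among the $k$ nearest images in the distance $\|\hat y-\hat y'\|$. The construction takes time polynomial in $n$, $m$ and $2^s$.

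As in RKML, a test image enters through kernel regression. We apply the construction to the following estimate of its annotation, and embed it arbitrarily if the estimate is not an $s$-set.

**Lemma 2.** *Assume A1. Choose $i$ uniformly from $\{0,\dots,n-1\}$, fit the minimum-norm interpolant to the first $i$ examples, and round its values at $\mathbf x$ to $\{0,1\}$. The result equals $y$ with probability at least $1-4G/n$.*

### 3.2. Theoretical Guarantee of the Sense Rule

**Theorem 1.** *Assume A1 and*
$$n\ge\max\Big\{26\,s^{11}\delta^{-4}\binom mb(2h)^u,\ \frac{4G}\delta\Big\}.$$
*With probability at least $1-9\delta$, the sense rule outputs at least $u$ true tags.*

**Remark.** Take $h=u=s$ and $G=ms$. For fixed $s$ and $\delta$, a number of images *linear* in $m$ then recovers the entire annotation, however the tags depend on one another.

### 3.3. Optimality

**Theorem 2.** *Let $Q=\lfloor m/s\rfloor$. Let $q\ge2$ and $0\le f\le s$ be integers, and let $\gamma\in(0,1]$ satisfy*
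$$(e^2q^{q+1})^{1/\gamma}\le\min\{Q,e^s\}.\tag{1}$$
*There is a distribution on $s$-sets on which, whenever $n\le Qq^f(4e)^{-s}$, every search rule has precision at most $f/s+2\gamma+e^{1-s}$. This holds even if the rule knows the distribution and the test annotation.*

Let $N(m,s,\varepsilon)$ be the least $n$ for which some search rule, given the kernel but not the distribution, has precision at least $1-\varepsilon$ on every problem satisfying A1 with $G=ms$.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$ and $\Lambda=\min\{s,\ln(m/s)\}\ge\Lambda_0(\varepsilon)$,*
$$C^{-s}\,m\Big(\frac{\Lambda}{\ln^2\Lambda}\Big)^{(1-\varepsilon)s}\le N(m,s,\varepsilon)\le C^s\,m\,\Lambda^{(1-\varepsilon)s}.$$
*In particular, $N(m,s,\varepsilon)=m\Lambda^{(1-\varepsilon+o(1))s}$ as $\Lambda\to\infty$.*

**Remark.** For fixed $\varepsilon$ and $s\le\sqrt m$, polynomially many images therefore suffice exactly when $s=O(\ln m/\ln\ln m)$. By Lemma 2, regression alone needs only $\lceil4ms/\varepsilon\rceil$ images. The superpolynomial cost thus comes entirely from voting. The sense rule attains the best exponent available to a vote, but it does not improve on the regression it starts from.

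## 4. Comparison with Existing Approaches

### 4.1. Comparison with Binary Constraints

A similarity that exactly fits the must-links and cannot-links of a clustering records only which cluster an image is in. Accordingly, a **clustering rule** partitions the image space, possibly after seeing the training set, and uses weights that depend only on the cell of $\mathbf x$. Cells without training images share one default vote.

Divide $sQ$ tags into $s$ **slots** of $Q=\lfloor m/s\rfloor$ tags each, and let each image draw one tag uniformly and independently from each slot.

**Proposition 1.** *On this distribution, a clustering rule with precision $1-\varepsilon$ needs $n+1\ge4^{-s}Q^{\lfloor(1-\varepsilon)s\rfloor}$. If $Q>4s$, then $k$-NN with the similarity $y^\top y'$ and a suitable $k$ outputs exactly $y$, with probability at least $1-\delta$, from $O(Q\ln(m/\delta))$ images.*

This proves the advantage claimed in [6] for evenly distributed tags. The next result shows that the advantage largely disappears in the worst case.

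### 4.2. Comparison with Parametric Metrics

A **ranking** $d$ gives, for each test annotation, a weak order on all annotations. Let $\operatorname{prec}(d,k)$ be the precision, given the training set, of unweighted $k$-NN under $d$. Ties between images are broken by independent uniform marks, which we regard as part of the training set.

**Theorem 3.** *For every $A\ge1$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $\ln m\le s\le\sqrt m$ and $n\le m^{cs}$. For every family $\mathcal D$ of rankings with $\ln|\mathcal D|\le m^A$, there is a distribution on $s$-sets such that*
$$\mathrm E\max_{d\in\mathcal D,\ k\le n}\operatorname{prec}(d,k)\le\frac{24}{25}.$$

**Remark.** By Warren's theorem [17], in the form given in [7], $J\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta J/p)^p$ sign patterns. A ranking is determined by at most $m^{3s}$ comparisons. Hence Theorem 3 covers the following families.

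- All Mahalanobis distances and bilinear similarities.
- All cosine similarities between $Uy$ and $Uy'$ for a matrix $U$. These include the similarity of [6], since log-entropy weighting and latent semantic analysis act linearly on binary annotations.
- All Gaussian kernel metrics expanded on polynomially many training images, with any width. Here the kernel values are powers, of degree at most $s$, of a single parameter, and each image has at most $m^s$ possible annotations.

The maximum is inside the expectation, so no training objective or validation procedure avoids the bound. The theorem does not cover weighted votes or a $k$ chosen separately for each test image.

### 4.3. Comparison with the Bayes Rule for Noisy Tags

We now drop A1 and allow any distribution with $|y|\le s$. Let $\eta(\mathbf x)=\mathrm E[y\mid\mathbf x]$. The Bayes rule outputs the $t$ largest coordinates of $\eta(\mathbf x)$. The **regret** of a search rule is the amount by which its precision falls short of the Bayes rule's. To isolate the cost of voting, we let search rules know $\eta$.

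**Theorem 4.** *Let $1\le b\le t\le s\le m$ be integers, $\beta=b/t$ and $\delta\in(0,1)$.*

*(a) There is $C_\delta$, depending only on $\delta$, such that if $n\ge C_\delta^{\,s}\binom mb$, then on every distribution some search rule has regret at most $(1-\sqrt\beta)^2+1/t+\delta$.*

*(b) If $s\ge4t$, $m\ge2s\sqrt t$ and $n\le\delta\,22^{-t}\binom mb$, then on some distribution every search rule has regret at least $(1-\sqrt\beta)^2-4t/s-\delta$.*

**Remark.** For $1\ll t\ll s$ and sufficiently large $m$, regret $\varepsilon$ therefore costs $m^{((1-\sqrt\varepsilon)^2+o(1))t}$ images. The linear dependence on $m$ in Theorem 1 cannot survive arbitrary noise.

## 5. Conclusions and Future Work

We have determined the exponent of the number of images that nonnegative voting needs, both for noise-free tags and for noisy tags with known probabilities. In the noise-free case, the optimum is attained by splitting tags into senses and taking inner products. For $\ln m\le s\le\sqrt m$ and high precision, unweighted $k$-NN with a Mahalanobis metric falls superpolynomially short of it.

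Three problems remain open: removing the factor $\ln^2\Lambda$ in Corollary 1, extending Theorem 4(a) to an estimated $\eta$, and analyzing votes that correct for tag frequency.

## Supplementary Material: Proofs

We repeatedly use $\sum_{i\le d}\binom Ni\le(eN/d)^d$ for real $0<d\le N$.

### A. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** After $i$ additions to the core in step 2, we have $|C|\ge L\rho^{u-i}$. If $i$ reached $u$, then $L$ sets surviving step 1 would share $u$ elements, which is impossible. Thus every sense has at least $L$ members. The frequency bound is the stopping condition.

At most $ML\rho^u$ training sets remain at the end, and every removed set meets the condition for assignment.

There are at most $n/L$ classes and senses in total. Each is specified by its type, the index of one member, and the positions of its core within that member. The collection of assignable sets is therefore described by at most $n/L$ items from a list of $n2^{s+1}$. The number $D$ of such descriptions satisfies
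$$\ln D\le(n/L)(s+2+\ln L).$$

Fix a description $\omega$ and condition on the training sets it refers to. Let $p_\omega$ be the probability that a new set is unassigned under $\omega$. Let $U_\omega$ count the unassigned sets among the other training sets, of which there are at least $n/2$. Conditionally,
$$\mathrm E\,e^{-U_\omega}\le\big(1-(1-e^{-1})p_\omega\big)^{n/2}\le e^{-np_\omega/4}.$$
Summing over $\omega$ and applying Jensen's inequality gives $\mathrm E\max_\omega(np_\omega/4-U_\omega)\le\ln D$. The description produced by the procedure has $U_\omega\le ML\rho^u$, which proves the bound. ∎

**Proof of Lemma 2.** Let $P_i$ project onto the span of $\kappa(\mathbf x_1,\cdot),\dots,\kappa(\mathbf x_i,\cdot)$. The interpolant of tag $j$ is $P_ig_j$. The functions $r_i=(I-P_{i-1})\kappa(\mathbf x_i,\cdot)$ are orthogonal and have norm at most one. By Bessel's inequality,
$$\sum_{i,j}\big(g_j(\mathbf x_i)-P_{i-1}g_j(\mathbf x_i)\big)^2=\sum_{i,j}\langle g_j,r_i\rangle^2\le G.$$
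Since $\mathbf x_i$ is independent of $P_{i-1}$, the randomly chosen interpolant has expected squared test error at most $G/n$. A rounding mistake requires squared error at least $1/4$, so Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** By Lemma 2, we may analyze the rule with the true test annotation, at a cost of $\delta$ in probability.

The parameters satisfy $hL\le26s^{11}\delta^{-3}$ and $s+2\le k\le\sqrt L$. By Lemma 1, the probability that $y$ is unassigned in some run is at most
$$4\delta+8h/\sqrt L\le4\delta+8h/k\le6\delta.$$

Suppose that $y$ is assigned to a class. The class has at least $k$ members, so all neighbors belong to it. Each of its $u$ core tags is true and receives $k$ votes. At most $s$ tags can receive $k$ votes, so all core tags are output.

Suppose instead that $y$ is assigned to senses $C_1,\dots,C_h$, with cores satisfying $B_r(y)\subseteq K_r\subseteq y$. Given the data, its groups are independent uniform $\ell$-subsets of these senses. The probability that some two of them intersect is at most $h^2\ell^2/L\le\delta$. If they are disjoint, their union consists of the $k$ nearest neighbors, because all other images have similarity zero.

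A false tag $j$ has frequency $p_j\le1/(2h)$ in $C_r$. Its count in the $r$-th group is hypergeometric, with mean at most $\ell/(2h)$ and variance at most $\ell p_j$. By Chebyshev's inequality, the count reaches $\ell/h$ with probability at most $4h^2p_j/\ell$. Summing over $j$ and $r$ gives at most $4h^3s/\ell\le\delta$.

Outside these events, each false tag has fewer than $\ell$ votes. Each true tag lies in some $K_r$ and has at least $\ell$ votes. Hence $T=y$. The total failure probability is at most $9\delta$. ∎

### B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Use $f$ slots of $q$ *frequent* tags each and $s-f$ slots of $Q$ *rare* tags each. These fit in the vocabulary because (1) implies $q\le Q$. Each image draws one tag uniformly and independently from each slot. Put $c=q/\gamma$ and $\lambda=(e^2q)^{1/\gamma}$, so that (1) reads $\lambda q^c\le\min\{Q,e^s\}$.

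Fix $y$, and let $J_i$ be the number of rare tags in $y\cap y_i$. For a set $F$ of at most $s$ frequent tags, let $W_i(F)$ be the number of frequent tags of $y_i$ outside $F$. Call image $i$ *good* for $F$ if $W_i(F)\le cJ_i$, and put
$$Z(F)=\sum_{i\text{ good for }F}J_i.$$

*Step 1: a successful vote makes some $Z(F)$ large.* Suppose that $T$ contains at least $2\gamma s$ true rare tags. Let $F$ be its frequent part and let $\theta>0$ be its smallest vote. Tags outside $T$ have votes at most $\theta$, so $\sum_iw_iW_i(F)\le qs\theta$. Therefore
$$\sum_{i\text{ not good}}w_iJ_i\le qs\theta/c=\gamma s\theta.$$
At most $\gamma s$ true rare tags in $T$ can thus obtain all their votes from images that are not good. The others each occur in a good image, so $Z(F)\ge\gamma s$.

*Step 2: all $Z(F)$ are small.* Fix $F$, with $t_r$ tags in frequent slot $r$. For every $w\ge0$,
$$\Pr(W_i(F)\le w)\le q^w\,\mathrm E\,q^{-W_i(F)}\le q^{w-f}\prod_r(1+t_r)\le2^sq^{w-f}.$$
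The variable $J_i$ is independent of $W_i(F)$, and $\Pr(J_i=j)\le\binom sjQ^{-j}$. Hence
$$\mathrm E\,\lambda^{J_i\mathbf 1[i\text{ good}]}\le1+2^sq^{-f}\sum_{j\ge1}\binom sj\Big(\frac{\lambda q^c}Q\Big)^j\le1+\frac{(4e)^s}{Qq^f}\le1+\frac1n.$$
It follows that $\mathrm E\lambda^{Z(F)}\le e$, and so $\Pr(Z(F)\ge\gamma s)\le e(e^2q)^{-s}$. There are at most $(eq)^s$ sets $F$.

Thus, with probability at least $1-e^{1-s}$, every choice of weights outputs fewer than $2\gamma s$ true rare tags. There are only $f$ true frequent tags, which proves the theorem. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with
$$h=\lceil\Lambda\rceil,\qquad u=\lceil(1-\varepsilon)s\rceil+1,\qquad\delta=1/(9s).$$
For large $\Lambda$ we have $u\le s$, and the precision is at least $u/s-9\delta\ge1-\varepsilon$. If $\Lambda=s$, then $b=1$. Otherwise $\Lambda=\ln(m/s)$ and $b-1\le s/\Lambda$, so
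$$\binom mb\le m\,(em\Lambda/s)^{s/\Lambda}\le me^{2s}.$$
In both cases the required $n$ is at most $C^sm\Lambda^{(1-\varepsilon)s}$.

For the lower bound, apply Theorem 2 with
$$\gamma=1/\ln\Lambda,\qquad q=\lfloor\Lambda/(2\ln^2\Lambda)\rfloor,\qquad f=\lfloor(1-\varepsilon-3\gamma)s\rfloor.$$
The logarithm of the left side of (1) is at most $\Lambda/2+\ln^2\Lambda+2\ln\Lambda$. For large $\Lambda$ this is at most $\Lambda-1$, so (1) holds. Also $e^{1-s}<\gamma$, so the precision is below $1-\varepsilon$. Finally, $Q\ge m/(2s)$ and $q^f\ge e^{-4s}q^{(1-\varepsilon)s}$, which gives the stated bound. ∎

### C. Proof of Proposition 1

Given the training set and its own randomness, a clustering rule has at most $n+1$ outputs. Let $u=\lfloor(1-\varepsilon)s\rfloor$. We may assume $u\ge1$. A fixed output contains $u$ true tags with probability at most $2^sQ^{-u}$. The precision is therefore at most $(u-1)/s+(n+1)2^sQ^{-u}$. Precision $1-\varepsilon$ forces $n+1\ge Q^u/(s2^s)\ge4^{-s}Q^u$.

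For the second claim, take $k=\lceil12s\ln(2m/\delta)\rceil$ and $n\ge4kQ/s$. A training annotation meets $y$ with probability at least $s/(2Q)$. Hence at least $k$ of them do, except with probability $e^{-k/4}$.

Condition on $y$, all overlap sizes and the tie-breaking marks. The neighbors are then fixed and independent. By symmetry, each carries a given true tag with probability at least $1/s$, and a given false tag with probability at most $1/(Q-1)\le1/(4s)$. By Chernoff's bounds, the threshold $k/(2s)$ strictly separates true votes from false votes, except with probability $me^{-k/(12s)}$. The two failure probabilities sum to at most $\delta$. ∎

### D. Proof of Theorem 3

Throughout, $m$ is sufficiently large in terms of $A$. Set
$$a=\lfloor s/3\rfloor,\quad q=\lceil e^{32(A+1)}\rceil,\quad\alpha=\frac1{16q},\quad D=1280,\quad c=\frac{\alpha}{100D},$$
$$r=\lfloor m^{1/(10D)}\rfloor,\qquad R=r^2,\qquad W=R^{2D}.$$

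**A random distribution.** All images share $s-3a$ fixed tags. Each image also has one tag in each of the following $3a$ slots.

- There are $a$ *context* slots of $q$ tags. Their contents form a word $z$, uniform in a code $\mathcal C\subseteq[q]^a$ whose distinct words agree in at most $a/4$ places. Greedy selection gives $|\mathcal C|\ge(q^{1/4}/2)^a\ge q^{a/8}\ge m^{A+1}$.
- There are $a$ *background* slots of $r$ tags, each filled uniformly.
- There are $a$ *object* slots of $W$ tags, filled with probabilities proportional to *intensities* that depend on the context.

Given the context and the intensities, the slots are independent. They fit in the vocabulary because $s\le\sqrt m$ and $W\le m^{2/5}$.

The intensities are drawn once, independently for each context and object slot. Take $\xi_1,\dots,\xi_W$ i.i.d., equal to $R^\ell$ with probability $R^{-\ell}$ for $\ell\in[D]$, and zero otherwise. Then condition on $\sum_j\xi_j\ge WD/2$. The unconditioned sum has mean $WD$ and variance at most $WDR^D$, so this event has probability at least $1/2$. In every context, each object tag has probability at most $2R^D/(WD)\le1/r$.

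Let $\mathcal G$ be the event that no training image shares more than $\alpha a$ background and object tags with $y$. Since $n\le m^{cs}$,
$$\Pr(\mathcal G^c)\le n4^ar^{-\alpha a}\le1/4.$$

For given $(d,k)$, list the training images with the same context as $y$, nearest first. Call an object tag of $y$

- *supported* if at least $k/(4r)$ of the first $k$ images carry it;
- *dominant* if at least $D^2k$ of the first $2D^2k$ images carry it;
- *balanced* if it is supported but not dominant.

If the list is too short, use the whole list.

**Step 1: success requires many balanced tags.** Suppose that $\mathcal G$ holds and that $T$ misses at most $a/4$ true tags. Then $T$ contains at most $a/4$ false tags. Let $\theta$ be its smallest vote.

Each neighbor has at least $a/2$ background tags outside $T$. There are $ar$ background tags in all, so $\theta\ge k/(2r)$.

Suppose that $k_0$ neighbors come from other contexts. Each has at least $a/2$ context tags outside $T$, so likewise $\theta\ge k_0/(2q)$. These neighbors give at most $\alpha ak_0\le a\theta/8$ votes to true object tags. Hence at most $a/4$ such tags receive $\theta/2$ or more votes from them.

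At least $3a/4$ true object tags are output. At least $a/2$ of them therefore receive more than $\theta/2\ge k/(4r)$ votes from the context of $y$, and are supported. On $\mathcal G$, at most $2\alpha a\le a/4$ tags are dominant. Thus at least $a/4$ tags are balanced.

**Step 2: a tag is rarely balanced.** Fix $(d,k)$, the context $z$ of $y$, the number $n_z$ of training images in that context, and one object slot. Condition on the intensities and the tags of $y$ in all other slots. Let $j$ be the tag of $y$ in the chosen slot.

If $\pi$ is the unconditioned law of $\xi$, the joint probability of $(\xi,j)$ is at most
$$4\cdot\frac{\pi(\xi)\,\xi_j}{WD}.$$
The fraction is itself a probability law. Under it, $j$ is uniform and $\xi_j=R^\ell$, where $\ell$ is uniform in $[D]$ and independent of $j$ and the other intensities.

Under the true law, the sum $Z'$ of the other intensities is always at least $R^D$. At the cost of a factor 4, we may therefore fix $j$ and the other intensities with $Z'\ge R^D$, and take $\ell$ uniform.

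An image of context $z$ carries $j$ with probability $p_\ell=R^\ell/(R^\ell+Z')$. We have $p_\ell\le1/2$ and $p_{\ell+1}/p_\ell\ge R/2$. Let $\nu_1$ and $\nu_0$ be the laws of its annotation and mark, given that it does or does not carry $j$. Neither law depends on $\ell$.

Let $\mathcal B$ be an initial segment of the neighbor order with $n_z\nu_0(\mathcal B)=Dk$, or the whole space if $n_z\le Dk$. The marks ensure that such a segment exists. Let $N_1$ and $N_0$ count the listed images in $\mathcal B$ with and without $j$. Both are binomial, with
$$\mathrm EN_0\le Dk,\qquad\mathrm EN_1=\mu_\ell:=n_zp_\ell\,\nu_1(\mathcal B).$$

- Suppose $\mu_\ell\le k/(4rD)$. Then $N_1<k/(4r)$, except with probability $1/D$. Unless $\mathcal B$ is the whole space, $\mathrm EN_0\ge Dk/2$, so Chebyshev's inequality gives $N_0\ge k$, except with probability $8/D$. Outside these exceptions, the first $k$ images lie in $\mathcal B$ and $j$ is not supported.
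- Suppose $\mu_\ell\ge4D^2k$. By the inequalities of Chebyshev and Markov, $N_1\ge2D^2k$ and $N_0\le D^2k$, except with probability $2/D$. Then $j$ is dominant.

Since $R/2>16rD^3$, at most one value of $\ell$ falls in neither case. Thus $j$ is balanced with probability at most $4(1/D+9/D)=1/32$.

**Step 3: all metrics at once.** Let $F_z(d,k)\in[0,1]$ be the expected fraction of balanced object tags for a test image of context $z$, given the intensities and the training set. Conditional on the contexts of the training images, these variables are independent over $z$. By Step 2, each has mean at most $1/32$. Hoeffding's maximal inequality gives
$$\mathrm E\max_{d,k}\frac1{|\mathcal C|}\sum_zF_z(d,k)\le\frac1{32}+\sqrt{\frac{\ln(n|\mathcal D|)}{2|\mathcal C|}}\le\frac1{16}.$$
By Step 1 and Markov's inequality,
$$\mathrm E\max_{d,k}\Pr\big(|y\setminus T|\le a/4\ \big|\ \text{intensities, training set}\big)\le\frac14+\frac4{16}=\frac12.$$
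Consequently, $\mathrm E\max_{d,k}\operatorname{prec}(d,k)\le1-a/(8s)\le24/25$. Some fixed choice of intensities satisfies the same bound. ∎

### E. Proof of Theorem 4

**Part (a).** Put $\tau=1/\lceil8/\delta\rceil$ and $\bar\eta_j=\tau\lfloor\eta_j/\tau\rfloor$. Encode each image by the set
$$z(\mathbf x)=\{(j,r):r\in\mathbb Z,\ 1\le r\le\eta_j(\mathbf x)/\tau\},$$
which has at most $s'=s/\tau$ elements and determines $\bar\eta(\mathbf x)$. Rank its tags by $\bar\eta$, with ties broken in the fixed order.

For each $b$-set $I\subseteq[t]$, let $B_I(z)$ consist of those $(j,r)\in z$ for which the rank of $j$ lies in $I$. This map takes at most $\binom mb(2/\tau)^b$ values.

Run the procedure of Section 3.1 for each $I$, with $\rho=1/\tau$ and $u=s'+1$, so that there are no classes. Choose $L=\exp(O_\delta(s))$ such that
$$2^{t+2}(s'+2+\ln L)/L\le\tau/2,\qquad 2^ts/(L\tau^2)\le\tau.$$
For $C_\delta$ large enough, Lemma 1 shows that the test image has a sense in every run, except with probability $\tau$.

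Let $v^I$ be the average annotation in its sense for $I$. Senses depend only on the features. Given all features, $v^I$ therefore has expected squared distance at most $s/L$ from the average of $\eta$ over the sense. Except with probability $\tau$, these distances are all at most $\tau$.

Assume that neither exception occurs. Relabel the tags so that $\bar\eta_1\ge\bar\eta_2\ge\cdots$ at the test image. Then
$$v^I_j\ge\bar\eta_j-\tau\quad(j\in I),\qquad v^I_j\le\bar\eta_j+3\tau\quad(j\in[m]).\tag{2}$$
The first bound holds because all members contain $B_I(z(\mathbf x))$. For the second, $(j,\bar\eta_j/\tau+1)$ lies outside the core, so at most a $\tau$ fraction of the members have $\eta_j\ge\bar\eta_j+\tau$.

For $b\le a\le t$, let $v^{(a)}$ be the average of $v^I$ over $I\subseteq[a]$, and put $\theta_a=\bar\eta_ab/a$. By (2), tags $1,\dots,a$ have votes at least $\theta_a-\tau$ in $v^{(a)}$.

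Write $\phi(v)$ for the $t$-th largest coordinate of $v$. For any mixture $v$ of the $v^I$, (2) shows that every output tag has $\bar\eta_j\ge\phi(v)-3\tau$. The same bound holds for an empty output position, to which we give value zero.

Let $a$ be the least index with $\phi(v^{(a)})\ge\theta_a-2\tau$. It exists because $a=t$ qualifies.

- If $a=b$, use the vote $v=v^{(b)}$. A missed tag $j\le b$ has $\bar\eta_j\le\phi(v)+\tau$. A missed tag $j>b$ has $\bar\eta_j\le\theta_b\le\phi(v)+2\tau$. Each replacement therefore loses at most $5\tau$.
- If $a>b$, move $(v,\theta)$ linearly from $(v^{(a-1)},\theta_{a-1})$ to $(v^{(a)},\theta_a)$. By continuity, $\phi(v)=\theta-2\tau$ at some point, and we use that vote. Tags $1,\dots,a-1$ have votes at least $\theta-\tau>\phi(v)$ and are output. Since $\theta\ge\theta_a$, each of the at most $t-a+1$ missed tags of $[t]$ loses at most $\bar\eta_a-\theta_a+5\tau\le1-b/a+5\tau$.

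In both cases the average loss in $\bar\eta$ is at most
$$\Big(1-\frac at\Big)\Big(1-\frac ba\Big)+\frac1t+5\tau\le(1-\sqrt\beta)^2+\frac1t+5\tau,$$
by the inequality of arithmetic and geometric means. Rounding adds $\tau$, and the exceptional events add $2\tau$. Since $8\tau\le\delta$, part (a) follows.

**Part (b).** Let $\mathbf x$ specify one uniform tag in each of $t$ slots of size $Q=\lfloor m/(2t)\rfloor$. The annotation consists of these $t$ *clean* tags and an independent uniform $(s-t)$-subset of a separate pool of $H=\lceil(s-t)/\sqrt\beta\,\rceil$ *noise* tags. The pool fits in the vocabulary because $H\le s/\sqrt\beta\le m/2$. The Bayes precision is one, and each noise tag has $\eta_j\le\sqrt\beta$.

The probability that some training image shares more than $b$ clean tags with the test image is at most
$$n2^tQ^{-b}\le\delta\,22^{-t}\,2^t(4et/b)^b\le\delta.$$
Suppose that none does. We may assume that the weights sum to one, since zero weights give an empty output.

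The noise votes sum to $s-t$, and each is at most one. The noise tags outside $T$ therefore have total vote at least $s-2t$. Hence every output tag has vote at least $(s-2t)/H$.

The true clean tags have total vote at most $b$, so the fraction $\alpha$ of them that is output satisfies
$$\alpha\le\frac{\beta H}{s-2t}\le\sqrt\beta+\frac{4t}s.$$
Every other output position is correct with probability at most $\sqrt\beta$. The conditional regret is thus at least $(1-\alpha)(1-\sqrt\beta)\ge(1-\sqrt\beta)^2-4t/s$. The exceptional event costs at most $\delta$, which proves part (b). ∎
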